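# Convex Learning of Task Structure without Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning several tasks jointly is meant to save supervision, but a task can end up worse off than if it had been learned alone. We ask when this can happen in the framework of Ciliberto, Mroueh, Poggio and Rosasco, where the predictors are learned together with a structure matrix under an arbitrary convex penalty. For a high-dimensional linear regression task with isotropic inputs, we determine exactly which penalties are safe: those under which the task can be detached from the others at no extra cost. They include all convex spectral penalties. For a safe penalty, whatever the other tasks are, the joint predictor improves on ridge regression with the same degrees of freedom by at least the squared distance between the two. The remainder is of order $\sqrt{T\log d/d}$ for $T$ tasks in dimension $d$, and the resulting range of $T$ is optimal up to the logarithm. For every other convex penalty there are data on which joint learning loses a constant.

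## 1 Introduction

Multi-task methods reduce the need for labels by letting each task borrow from the others. The price is the risk of *negative transfer*: when the tasks are not related in the way the method assumes, some are learned worse than they would be alone. A natural remedy is to infer the relations from the data. Ciliberto et al. [1] showed that, for any convex penalty $F$ on the matrix $A$ encoding these relations, the predictors and $A$ can be computed together by convex optimization. Their analysis treats all convex penalties alike. We ask whether the penalties are also alike statistically: **for which $F$ is it impossible for the other tasks to hurt a given one?**

The objective does not suggest such a guarantee. It adds up the losses of all tasks and may trade one against another. Nevertheless, under a simple condition on $F$, we prove that the jointly learned predictor $\hat w$ of a task with isotropic inputs and true parameter $w^*$ satisfies

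$$|\hat w-w^*|^2+|\hat w-r|^2\le |r-w^*|^2+o(1),$$

where $r$ is single-task ridge regression with the same degrees of freedom. Thus any appreciable change that the other tasks make to the predictor is an improvement. The other tasks may have arbitrary inputs, labels and convex losses, provided they are independent of the given task's sample. We also prove that the condition on $F$ is necessary.

The closest guarantees for arbitrary auxiliary tasks match the single-task *rate*, using estimators designed for that purpose [9, 10, 11]. Ours has leading constant one and applies to standard methods, such as trace norm regularization, without modifying them. To our knowledge it is the first characterization of the structure penalties that exclude negative transfer.

Sec. 2 describes the setting and Sec. 3 states the results. Sec. 4 applies them to known methods and discusses earlier work. Sec. 5 tests the assumptions on examples. Proofs are in the Appendix.

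**Notation.** $S^T_+$ is the cone of positive semidefinite $T\times T$ matrices. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\tau(Q)=\operatorname{tr}(Q)/d$. We split $W\in\mathbb R^{d\times T}$ as $(w,W_-)$, where $w$ is the first column. For $A\in S_+^T$, $A_-$ is $A$ without its first row and column, and $A^\circ=\operatorname{diag}(A_{11},A_-)$. By convention $\operatorname{tr}(WA^\dagger W^\top)=+\infty$ unless $\operatorname{Ran}(W^\top)\subseteq\operatorname{Ran}(A)$. Throughout, $d\ge3$ and $T\ge2$.

## 2 Background

### 2.1 Learning the Structure Matrix

We single out the first task and call it the *target*. For the linear kernel, the convex problem of [1] is

$$\underset{W\in\mathbb R^{d\times T},\ A\in S_+^T}{\text{minimize}}\quad \ell(w)+V(W_-)+\operatorname{tr}(WA^\dagger W^\top)+F(A).\tag{$\mathcal R$}$$

The regularization parameter has been absorbed into $A$. Here $\ell$ is the loss of the target, and $V:\mathbb R^{d\times(T-1)}\to[0,\infty)$ is the convex loss of the other tasks. A *penalty* is a proper, lower semicontinuous, convex and coercive function $F:S_+^T\to[0,\infty]$.

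The third term is jointly convex, and nonincreasing in $A$, because

$$\operatorname{tr}(WA^\dagger W^\top)=\sup_U\ 2\langle U,W\rangle-\langle A,U^\top U\rangle .\tag{1}$$

We treat $V$ as deterministic. By conditioning, this covers auxiliary data that are independent of the target sample.

### 2.2 The Target Task

The target has data $X\in\mathbb R^{n\times d}$ and $y=Xw^*+\varepsilon$, and loss $\ell(w)=|y-Xw|^2/n$. We assume that it is *isotropic*: $(XO,\varepsilon)$ has the same law as $(X,\varepsilon)$ for every $O\in SO(d)$. Set

$$H=X^\top X/n,\qquad \xi=X^\top\varepsilon/n,\qquad u(w)=-\tfrac12\nabla\ell(w)=\xi-H(w-w^*).$$

Fix $B\ge\max(1,|w^*|)$ and consider the event

$$\mathcal E_B=\{\|H\|\le B,\ \ \tau(H)\ge 1/B,\ \ 1/B\le|\xi|\le B\}.$$

Unless stated otherwise, $K$ denotes constants that depend only on $B$.

The main example is the *Gaussian model*. There $X$ has independent $N(0,1)$ entries, $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$ with $\sigma>0$, and $n/d\to\alpha\in(0,\infty)$. Then $\mathbb P(\mathcal E_B)\to1$ for large $B$, and $|w-w^*|^2$ is the excess risk of $w$.

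### 2.3 Measuring Negative Transfer

Without the other tasks, $(\mathcal R)$ returns a ridge predictor

$$r_b=\operatorname*{argmin}_w\ \ell(w)+|w|^2/b=w^*+P_b(b\xi-w^*),\qquad P_b=(I+bH)^{-1},$$

with $r_0=0$. To isolate the effect of transfer, we compare predictors that fit the noise to the same extent. The standard measure of this is $\langle\xi,w\rangle=\langle\varepsilon,Xw\rangle/n$. Its expectation, multiplied by $n/\sigma^2$, is the number of degrees of freedom [22].

This quantity identifies $b$. Indeed,

$$\langle\xi,r_b\rangle=b\langle\xi,P_b\xi\rangle+\langle(I-P_b)\xi,w^*\rangle .\tag{2}$$

For bounded $b$, the first term has derivative $|P_b\xi|^2$, which is bounded below. The second is the inner product of $w^*$ with a bounded, rotation-invariant vector that is Lipschitz in $b$. It is therefore uniformly $O(\sqrt{\log d/d})$ with high probability.

## 3 Learning the Structure Safely

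### 3.1 Characterization of the Safe Penalties

**Definition 3.1.** The target is *detachable* for $F$ if, for every $A\in\operatorname{dom}F$, there is $A'\succeq A^\circ$ with $F(A')\le F(A)$.

In the usual examples one can take $A'=A^\circ$, so that erasing the relations of the target never increases the penalty. Our main result is the following.

**Theorem 3.2.** *There is $K=K(B)$ with the following property. Suppose that the target is detachable for $F$, and that $V(W_-)\le\Lambda(1+|W_-|^2)$ for some $\Lambda\ge d$. Let $t\ge0$ satisfy*

$$\eta:=K\sqrt{(T\log\Lambda+t)/d}\le1 .$$

*On $\mathcal E_B$, outside an event of probability at most $e^{-t}$, every minimizer $(\hat W,\hat A)$ of $(\mathcal R)$ with $\hat A_{11}\le B$ and $\|\hat A\|\le\Lambda$ admits $b\in[0,\hat A_{11}+1]$ such that*

$$|\langle\xi,\hat w-r_b\rangle|\le\eta\qquad\text{and}\qquad|\hat w-w^*|^2+|\hat w-r_b|^2\le|r_b-w^*|^2+\eta.\tag{3}$$

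The remainder depends on the other tasks only through $T\log\Lambda$. For square, hinge or logistic losses on data of polynomial size, $\log\Lambda=O(\log d)$. If all tasks are isotropic, independent and detachable, a union bound gives the conclusion for all of them at once.

The bounds on $\hat A$ can be checked on the output. They follow from coercivity when $T$ and $F$ are fixed and $\ell(0)+V(0)$ is bounded. For Schatten penalties they also hold when $T$ grows (Sec. 4).

The next result shows that detachability cannot be weakened.

**Theorem 3.3.** *Fix $T$, $\alpha$, and a penalty $F$ for which the target is not detachable. There are $\sigma,c>0$ and least squares auxiliary tasks, whose data are fixed as $d\to\infty$, with the following property. In the Gaussian model with $w^*=0$, with probability tending to one, every minimizer of $(\mathcal R)$ has $\|\hat A\|\le1/c$ and, for $b=\hat A_{11}$,*

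$$\langle\xi,\hat w-r_b\rangle=o(1),\qquad|\hat w-w^*|^2\ge|r_b-w^*|^2+c .$$

By (2), any other matching parameter equals $b+o(1)$. Hence **a convex penalty excludes negative transfer to the target if and only if the target is detachable.**

### 3.2 Comparison with Tuned Ridge Regression

In Theorem 3.2 the joint method determines the ridge predictor it is compared with. By varying the weight of the target loss, one can compare with any of them.

**Corollary 3.4.** *Consider the Gaussian model with $T$ and $F$ fixed and $V(W_-)\le B(1+|W_-|^2)$. Suppose that the target is detachable and that $A_{11}>0$ for some $A\in\operatorname{dom}F$. For every $b>0$ there is a deterministic grid of $O(d)$ weights with the following property. With probability tending to one, for some $\omega$ in the grid, every minimizer of $(\mathcal R)$ with $\ell$ replaced by $\omega\ell$ satisfies*

$$|\hat w-w^*|^2+|\hat w-r_b|^2\le|r_b-w^*|^2+O\big(\sqrt{\log d/d}\big).$$

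When $|w^*|$ is constant, $b=\alpha|w^*|^2/\sigma^2$ gives optimally tuned ridge regression. This is asymptotically minimax over the sphere of radius $|w^*|$ among all single-task estimators [23]. The best risk on the grid can be attained up to $o(1)$ using $\lceil\log^2d\rceil$ validation examples, since each validation error is a scaled chi-squared variable.

### 3.3 The Two Ingredients

The first ingredient is deterministic. It is the only place where detachability is used.

**Lemma 3.5.** *For every minimizer of $(\mathcal R)$ there is $U=(u,U_-)$, with $u=u(\hat w)$ and $-2U_-\in\partial V(\hat W_-)$, such that $\hat W=U\hat A$ and $\hat A$ maximizes $\langle A,U^\top U\rangle-F(A)$. If the target is detachable, then*

$$\langle u,\hat w\rangle\ge\hat A_{11}|u|^2.\tag{4}$$

The ridge predictor with parameter $\hat A_{11}$ satisfies (4) with equality. The second ingredient turns an inequality of this form into a comparison of risks.

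**Proposition 3.6.** *Let $0<a\le B+1$, and let $\psi:\mathbb R^d\to\mathbb R$ be deterministic with $\psi-|\cdot|^2/a$ convex. Let $w$ minimize $\ell+\psi$, and put $u=u(w)$. Let $1\le s\le d/K$ and $\kappa=\sqrt{s/d}$. On $\mathcal E_B$, outside an event of probability at most $e^{-s}$, the inequality $\langle u,w\rangle\ge a|u|^2-\kappa$ implies that, for some $b\in[0,a]$,*

$$|\langle\xi,w-r_b\rangle|\le K\kappa,\qquad\langle w-r_b,w-w^*\rangle\le K\kappa .$$

The two statements fit together as follows. Once the first column of $A$ is frozen, minimizing over everything except $w$ leaves a penalty $\psi$ of this form, with the same constant $a=A_{11}$ as in (4). Only $T$ entries of $A$ have to be frozen, which is why the remainder involves $T$ rather than $T^2$.

## 4 Previous Work: Comparison and Discussion

**Spectral and Entrywise Penalties.** Let $\Sigma=\operatorname{diag}(-1,1,\dots,1)$. Since $A^\circ=(A+\Sigma A\Sigma)/2$, the target is detachable for every convex $F$ with $F(\Sigma A\Sigma)=F(A)$. This covers:

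- the trace penalty of multi-task feature learning [2];
- the Frobenius penalty of output kernel learning [3];
- the trace constraint of [4];
- the entrywise norms of [5, 6];
- any of these plus the barrier $\delta^2\operatorname{tr}(A^{-1})$ of [1].

For $F(A)=\mu\operatorname{tr}(A^p)$ with $p\ge1$, the bounds on $\hat A$ in Theorem 3.2 are automatic. Differentiate $\langle A,U^\top U\rangle-F(A)$ along $A=(I+xe_1e_1^\top)\hat A(I+xe_1e_1^\top)$ at $x=0$. Lemma 3.5 and Jensen's inequality give

$$\mu p\,(\hat A_{11})^p\le\mu p\,(\hat A^p)_{11}=\langle u,\hat w\rangle=\langle y-X\hat w,X\hat w\rangle/n\le\ell(0)/4 .$$

Also $\mu\|\hat A\|^p\le\ell(0)+V(0)$. When $\ell(0)$ is bounded, it therefore suffices to enlarge $B$ and $\Lambda$ by constant factors.

**Prescribed and Clustered Structures.** If all matrices in $\operatorname{dom}F$ have the same trace, then $A'\succeq A^\circ$ forces $A'=A^\circ$. Hence every prescribed structure with $A\ne A^\circ$ is unsafe.

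The convex hull of the cluster structures of [7] is also unsafe when the mean is penalized less than the two variances. These matrices have a common trace, and the constant vector spans their top eigenspace, which is impossible when $A=A^\circ$. Any compact constraint set can be made safe by adding the matrices $A^\circ$ and taking the convex hull.

**Guarantees against Negative Transfer.** Risk bounds for trace norm regularization, such as [8], control an average over tasks. Duan and Wang [9] add a penalty that keeps each estimate near its single-task counterpart, and match the single-task rate up to constant and logarithmic factors. Kim [10] and Xu et al. [11] prove further guarantees at the level of rates. When $n$ is proportional to $d$, even the zero predictor is within a constant factor of ridge regression, so the leading constant decides whether transfer helps.

The closest result with constant one that we know is that of Matsuda and Strawderman [12]. In the Gaussian mean model, they show that the Efron–Morris estimator improves on maximum likelihood for every column. There the baseline is unregularized and every task follows the model.

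**Exact Risk Calculations.** The risk under a prescribed form of coupling is analyzed in [13, 14, 15], and negative transfer does occur. Tiomoko et al. [16] counter it in Gaussian mixture classification by optimizing the labels. These analyses need a statistical model for every task, whereas Theorem 3.2 needs one only for the target.

**Rotationally Invariant Designs.** In the proof of Proposition 3.6, we choose $b$ so that $w-bu$ behaves as if it were independent of the design. This idea comes from orthogonal and vector approximate message passing [17, 18], which underlie asymptotic risk formulas for separable penalties [19, 20]. Our $\psi$ is not separable and we need exponential tails, so we argue directly. The tool is integration by parts with respect to Haar measure, a standard device in random matrix theory [21].

## 5 Examples

The following examples show what happens when an assumption is dropped.

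**Many Tasks.** Take $F=\operatorname{tr}$, $H=I$, $w^*=0$, and $\xi$ uniform on the unit sphere. Let $(T-1)/d\to\gamma\in(0,1)$ and $V(W_-)=|W_--Y|^2$, where $Y=d\,(e_1,\dots,e_{T-1})$. Then $\hat W$ is obtained by soft-thresholding the singular values of $(\xi,Y)$ at level one. The first $T-1$ of them are at least $d$, and the last is at most one.

Let $\Pi$ project onto $\operatorname{Ran}Y$. The projection onto the top $T-1$ eigenvectors of $d^2\Pi+\xi\xi^\top$ is $\Pi+O(d^{-2})$, so $\hat w=\Pi\xi+O(1/d)$. Both $\langle\xi,\hat w\rangle$ and the error of $\hat w$ tend to $\gamma$. The matching ridge predictor is $\gamma\xi+o(1)$, whose error tends to $\gamma^2<\gamma$. Thus $T=o(d)$ is necessary even for the trace norm, while $T=o(d/\log d)$ is sufficient.

**Non-Convex Penalties.** Let $F$ be the indicator of the two $2\times2$ matrices with unit diagonal and $A_{12}=\pm1/2$. It is invariant under sign changes, but its domain contains no matrix with $A=A^\circ$. In that case the proof of Theorem 3.3 does not use convexity of $F$, so negative transfer occurs.

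**Anisotropic Inputs.** Let $T=2$, and let $F$ be the indicator of $\{A_{11}=A_{22}=1,\ |A_{12}|\le\gamma\}$ with $\gamma$ small. Take

$$H=\operatorname{diag}(1,3,1,\dots,1),\quad\xi\sim N(0,H/d),\quad w^*=e_1+e_2,\quad V(W_-)=|W_--2q|^2,\quad q=e_2-e_1 .$$

We omit terms that vanish as $d\to\infty$. In Lemma 3.5, $U_-=q+O(\gamma)$ and $\langle u,U_-\rangle=\frac14+O(\gamma)$. Hence $\hat A_{12}=\gamma$ and $\hat w=r_1+\gamma P_1q+O(\gamma^2)$. The matching parameter is $b=1+O(\gamma^2)$. The prediction error $\langle\hat w-w^*,H(\hat w-w^*)\rangle$ exceeds that of $r_b$ by

$$-2\gamma\langle q,HP_1^2w^*\rangle+O(\gamma^2)=\gamma/8+O(\gamma^2).$$

So isotropy cannot simply be dropped. For Gaussian inputs with known covariance, it can be restored by whitening.

## 6 Conclusions

Convex structure penalties fall into two classes. For an isotropic regression task in high dimension, those that let the task detach at no cost can only help it, up to a vanishing remainder. All the others can hurt it. Two questions remain open: how large the loss can be under anisotropic inputs or nonlinear kernels, and what happens when the tasks share their inputs.

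## Appendix

### Optimality Conditions

*Proof (Lemma 3.5).* The loss $\ell+V$ is finite and convex, and the rest of the objective is proper and convex. By the sum rule for subdifferentials, there is $U$ with $-2U\in\partial(\ell+V)(\hat W)$ such that $(\hat W,\hat A)$ maximizes

$$2\langle U,W\rangle-\operatorname{tr}(WA^\dagger W^\top)-F(A).$$

For fixed $A$, the unique maximizer is $W=UA$, with value $\langle A,U^\top U\rangle-F(A)$. This proves the first claim.

Now take $A'\succeq\hat A^\circ$ with $F(A')\le F(\hat A)$. Then

$$0\le F(\hat A)-F(A')\le\langle\hat A-A',U^\top U\rangle\le\langle\hat A-\hat A^\circ,U^\top U\rangle=2\big(\langle u,\hat w\rangle-\hat A_{11}|u|^2\big).\qquad\square$$

### One Task with a Strongly Convex Penalty

Let $O$ be Haar distributed on $SO(d)$. For a smooth function $Z$ of $O$ and a skew-symmetric matrix $S$, put $\delta_SZ=\frac{d}{dx}Z(e^{xS}O)|_{x=0}$. We use two facts.

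The first is concentration [24, Theorem 5.17]. If $|\delta_SZ|\le L|S|$ for all $S$ and $O$, then, for a universal $c>0$,

$$\mathbb P(|Z-\mathbb EZ|>x)\le2e^{-cdx^2/L^2}.\tag{5}$$

The second is integration by parts. For smooth vector-valued functions $p$ and $q$, invariance of Haar measure gives $\mathbb E\,\delta_S\langle p,Sq\rangle=0$. Summing over $S=e_ie_j^\top-e_je_i^\top$ with $i<j$, we get

$$\mathbb E\sum_S\langle\delta_Sp,Sq\rangle=\mathbb E\sum_S\langle\delta_Sq,Sp\rangle .\tag{6}$$

These sums are evaluated with the following identity, which holds for any matrix $Q$ by direct expansion:

$$\frac1d\sum_S\langle QSx,Sx'\rangle=\tau(Q)\langle x,x'\rangle-\frac1d\langle x,Qx'\rangle.\tag{7}$$

*Proof (Proposition 3.6).* By isotropy we may replace $X$ by $XO$, with $O$ independent of the data, and condition on $(X,\varepsilon)\in\mathcal E_B$. The statement is invariant under a simultaneous rotation of $H,\xi,w^*,\psi$. We therefore keep $H$ and $\xi$ fixed, and write $w^*$ and $\psi$ for the rotated objects $Ow^*$ and $\psi(O^\top\cdot)$.

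Let $\Gamma(x)=\operatorname{argmin}_{w'}\{\psi(w')-2\langle x,w'\rangle\}$. By strong convexity, $\Gamma$ is the $a$-Lipschitz gradient of a convex function. With $z=w-w^*$, the minimizer is characterized by

$$w=\Gamma(u),\qquad u=\xi-Hz.\tag{8}$$

*Step 1: we may assume that $m=\Gamma(0)$ is bounded.* The norm $|m|$ does not depend on $O$, and $\mathbb E\langle m,Hm\rangle=\tau(H)|m|^2$. By (5), $\langle m,Hm\rangle\ge|m|^2/(2B)$ outside an event of probability $2e^{-d/K}$.

Suppose that this bound and the hypothesis $\langle u,w\rangle\ge a|u|^2-\kappa\ge-1$ both hold. Since $|w-m|\le a|u|$ and $Hm=\xi-u+Hw^*-H(w-m)$, we have

$$|m|\le2B|Hm|\le K(1+|u|),\qquad|z|\le K(1+|u|).$$

Consequently,

$$\langle z,Hz\rangle=\langle\xi,z\rangle-\langle u,w\rangle+\langle u,w^*\rangle\le K(1+|u|).$$

Together with $|u|^2\le2|\xi|^2+2B\langle z,Hz\rangle$, this gives $|u|\le K$, and hence $|m|\le K_0(B)$. So if $|m|>K_0$, the hypothesis fails with the required probability and there is nothing to prove. From now on $|m|\le K_0$.

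*Step 2: derivatives.* Assume for now that $\Gamma$ is smooth. Its Jacobian $C$ at $u$ satisfies $0\preceq C\preceq aI$. Put

$$M=(I+CH)^{-1},\qquad N=MC=C^{1/2}(I+C^{1/2}HC^{1/2})^{-1}C^{1/2}.$$

Then $0\preceq N\preceq aI$ and $M=I-NH$, so $\|M\|\le K$. The eigenvalues of $CH$ lie in $[0,aB]$, so $\tau(M)\ge1/K$. Moreover,

$$a\tau(M)-\tau(N)=\tau\big((I+C^{1/2}HC^{1/2})^{-1}(aI-C)\big)\ge0,$$

where the identity holds by similarity for $C\succ0$ and by continuity in general. We can therefore define

$$b=\frac{\mathbb E\tau(N)}{\mathbb E\tau(M)}\in[0,a],\qquad P=P_b,\qquad f=z-bu,\qquad v=w-bu=f+w^*.$$

We have $w=m+\bar Cu$, where $\bar C$ is an average of Jacobians of $\Gamma$. Hence $z=(I+\bar CH)^{-1}(m-w^*+\bar C\xi)$, and the vectors $z,u,f,v$ have norm at most $K$.

By the implicit function theorem they are smooth in $O$. Differentiating (8) gives $\delta_Sw=Sw-CSu-CH\delta_Sz$. Since $\delta_Sw^*=Sw^*$, we obtain

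$$\delta_Sz=MSz-NSu,\qquad\delta_Sf=P^{-1}\delta_Sz,\qquad\delta_Sv=\delta_Sf+Sw^*.\tag{9}$$

The relation $u=\xi-Hz$ also yields

$$u=P(\xi-Hf),\qquad z=P(f+b\xi),\qquad w-r_b=Pv.\tag{10}$$

Below, $\zeta$ is any deterministic vector and $\varphi$ is any deterministic symmetric matrix commuting with $H$, both of norm at most $K$. We write $\approx$ for equality up to $K/\sqrt d$.

By (9), every inner product $Z$ appearing below satisfies (5) with $L=K$. In particular $\mathbb E|Z-\mathbb EZ|\le K/\sqrt d$. Therefore $\mathbb E[\chi Z]\approx\mathbb E\chi\,\mathbb EZ$ for every random variable $\chi$ with $|\chi|\le K$.

*Step 3: averaged traces.* Apply (6) and (7) with $p=\varphi z$ and $q=\zeta$. This gives

$$\mathbb E\tau(\varphi M)\ \mathbb E\langle z,\zeta\rangle\approx\mathbb E\tau(\varphi N)\ \mathbb E\langle u,\zeta\rangle.\tag{11}$$

Taking $\varphi=I$ and using $\mathbb Ew^*=0$, we find

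$$\mathbb E\langle f,\zeta\rangle=\mathbb E\langle v,\zeta\rangle\approx0.\tag{12}$$

By (10), it follows that $\mathbb E\langle u,\xi\rangle\approx\langle\xi,P\xi\rangle$ and $\mathbb E\langle z,\xi\rangle\approx b\langle\xi,P\xi\rangle$. Since $\langle\xi,P\xi\rangle\ge1/K$, taking $\zeta=\xi$ in (11) gives $\mathbb E\tau(\varphi N)\approx b\,\mathbb E\tau(\varphi M)$ for every $\varphi$. Combining this with $\tau(\varphi)=\tau(\varphi M)+\tau(\varphi HN)$, we get

$$\mathbb E\tau(\varphi P^{-1}M)\approx\tau(\varphi),\qquad\mathbb E\tau(\varphi P^{-1}N)\approx b\,\tau(\varphi).\tag{13}$$

*Step 4: decorrelation from the design.* Apply (6) with $p=v$ and $q=\varphi f$, and divide by $d$. By (7), (9) and (13), the left side is

$$\approx\mathbb E\big[\tau(P^{-1}M)\langle z,\varphi f\rangle-\tau(P^{-1}N)\langle u,\varphi f\rangle+\langle w^*,\varphi f\rangle\big]\approx\mathbb E\langle v,\varphi f\rangle .$$

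The right side is

$$\approx\mathbb E\big[\tau(\varphi P^{-1}M)\langle z,v\rangle-\tau(\varphi P^{-1}N)\langle u,v\rangle\big]\approx\tau(\varphi)\,\mathbb E\langle f,v\rangle .$$

Hence $\mathbb E\langle v,\varphi f\rangle\approx0$ whenever $\tau(\varphi)=0$.

*Step 5: conclusion.* Let $\theta=\tau(P^2)/\tau(HP)\in(0,K]$. By (10),

$$Z_1:=\langle\xi,w-r_b\rangle=\langle v,P\xi\rangle,$$

$$Z_2:=\langle w-r_b,z\rangle+\theta\langle u,v\rangle=\langle v,(P^2-\theta HP)f\rangle+\langle v,(bP^2+\theta P)\xi\rangle .$$

The matrix $P^2-\theta HP$ has trace zero. By (12) and Step 4, both $Z_1$ and $Z_2$ have expectation $\approx0$. By (5), $|Z_1|+|Z_2|\le K\kappa$ outside an event of probability $e^{-s}$.

This bound extends to nonsmooth $\Gamma$. Mollify it before rotating, to obtain smooth $a$-Lipschitz gradients of convex functions $\Gamma_j\to\Gamma$ uniformly. These again come from strongly convex penalties, so (8) has unique solutions $w_j$. They satisfy

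$$w_j-w=(I+\bar C_jH)^{-1}(\Gamma_j-\Gamma)(u),$$

where $\bar C_j$ is an average of Jacobians of $\Gamma_j$. Hence $w_j\to w$ uniformly in $O$. Pass to a subsequence along which $b_j$ converges. The constants do not depend on $j$, so the tail bound holds in the limit.

Finally, $b\le a$ and the hypothesis give $\langle u,v\rangle=\langle u,w\rangle-b|u|^2\ge-\kappa$. Therefore $\langle w-r_b,z\rangle\le Z_2+\theta\kappa\le K\kappa$. $\square$

### Freezing the First Column

Write $J(A)=\min_W\{\ell(w)+V(W_-)+\operatorname{tr}(WA^\dagger W^\top)\}$. This function is nonincreasing in $A$.

*Proof (Theorem 3.2).* We work on $\mathcal E_B$ and put $\rho=\Lambda^{-16}$. The condition $\eta\le1$ allows us to assume that $d$ exceeds any given constant depending on $B$.

*Step 1: continuity of $J$.* Let $\|A\|\le2\Lambda$, let $W$ attain $J(A)$, and put $q=\operatorname{tr}(WA^\dagger W^\top)$. Since $\ell(w)-\ell(0)\ge-K|w|$, comparison with $W=0$ gives

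$$|W|^2/(2\Lambda)\le q\le\Lambda+K|W|.$$

Thus $|W|\le K\Lambda$ and $q\le K\Lambda$. On this ball $\ell+V$ is $K\Lambda^2$-Lipschitz, because it is convex and oscillates by at most $K\Lambda^3$ on the ball of twice the radius.

Now let $\|A\|\le\Lambda$, and let $W=U(A+5\rho I)$ attain $J(A+5\rho I)$, with quadratic term $q$. The candidate $UA$ for $J(A)$ has no larger norm and no larger quadratic term. Moreover $|W-UA|^2=25\rho^2|U|^2\le5\rho q$. Hence

$$J(A)\le J(A+5\rho I)+K\Lambda^{-5}.\tag{14}$$

*Step 2: the frozen problems.* Choose a maximal $\rho$-separated subset of

$$\{Ae_1:\ A\in\operatorname{dom}F,\ A_{11}\le B,\ \|A\|\le\Lambda\}.$$

It has at most $(3\Lambda/\rho)^T\le\Lambda^{18T}$ points. For each such point $\nu$, define the convex set

$$\mathcal A_\nu=\{A\in\operatorname{dom}F:\ \|A\|\le\Lambda,\ |Ae_1-\nu|\le\rho\}.$$

Let $\Phi(A)$ be obtained from $A$ by replacing its first row and column by $\nu$ and then adding $3\rho I$. The map $\Phi$ is affine, and $A+\rho I\preceq\Phi(A)\preceq A+5\rho I$ on $\mathcal A_\nu$. The first column of $\Phi(A)$ is a constant vector $(a,h)$, with $a=\nu_1+3\rho$.

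Define the finite, deterministic function

$$\psi_\nu(w)=\inf_{W_-,\ A\in\mathcal A_\nu}\ V(W_-)+\operatorname{tr}(W\Phi(A)^{-1}W^\top)+F(A).$$

With $R=W_--wh^\top/a$, the Schur complement formula gives

$$\operatorname{tr}(W\Phi(A)^{-1}W^\top)=|w|^2/a+\operatorname{tr}\big(R\,(\Phi(A)_--hh^\top/a)^{-1}R^\top\big).$$

Since $a$ and $h$ are constant, the last term is jointly convex in $(W,A)$ by (1). Partial minimization preserves convexity, so $\psi_\nu-|\cdot|^2/a$ is convex.

Let $w_\nu$ minimize $\ell+\psi_\nu$. Apply Proposition 3.6 to every $\psi_\nu$ with $s=18T\log\Lambda+t$. The exceptional events have total probability at most $e^{-t}$.

*Step 3: return to $(\mathcal R)$.* Given a minimizer as in the theorem, choose $\nu$ with $\hat A\in\mathcal A_\nu$. Since $\Phi(\hat A)\succeq\hat A$, we have $(\ell+\psi_\nu)(\hat w)\le\min(\mathcal R)$. On the other hand, (14) gives

$$\min(\ell+\psi_\nu)=\inf_{A\in\mathcal A_\nu}\{J(\Phi(A))+F(A)\}\ge\min(\mathcal R)-K\Lambda^{-5}.$$

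Strong convexity now yields $|\hat w-w_\nu|\le K\Lambda^{-2}$.

We also have $|\hat w|\le K\Lambda$ and $0\le a-\hat A_{11}\le4\rho$. Inequality (4) therefore implies

$$\langle u(w_\nu),w_\nu\rangle\ge a|u(w_\nu)|^2-K/\Lambda\ge a|u(w_\nu)|^2-\kappa .$$

So the conclusions of Proposition 3.6 hold for $w_\nu$, with $b\le a\le\hat A_{11}+1$. They hold for $\hat w$ with an additional error $K/\Lambda$. Then (3) follows from

$$|\hat w-w^*|^2+|\hat w-r_b|^2-|r_b-w^*|^2=2\langle\hat w-r_b,\hat w-w^*\rangle.\qquad\square$$

### Necessity of Detachability

*Proof (Theorem 3.3).* In this proof, constants are independent of $d$, and estimates hold with probability tending to one. Let $\mathcal D$ be the space of symmetric matrices with $A=A^\circ$.

*Step 1: a separating matrix.* If $\operatorname{dom}F$ misses $\mathcal D$, set $G=D=I$ and go to Step 2. Otherwise define, on $\mathcal D$,

$$F_\downarrow(A)=\min\{F(A'):\ A'\in\mathcal D\cap S_+^T,\ A'\succeq A\}.$$

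This function is proper, convex and nondecreasing. It is lower semicontinuous because $F$ has compact sublevel sets.

Since the target is not detachable, $F_\downarrow(A_0^\circ)>F(A_0)$ for some $A_0$. By the Fenchel–Moreau theorem, there is $G\in\mathcal D$ with $\langle G,A_0^\circ\rangle-F_\downarrow^*(G)>F(A_0)$. Monotonicity of $F_\downarrow$ forces $G\succeq0$. Since $\langle G,A_0^\circ\rangle=\langle G,A_0\rangle$, the function $\Psi=F-\langle G,\cdot\rangle$ satisfies

$$\Psi(A_0)<\inf_{\mathcal D\cap S_+^T}\Psi.\tag{15}$$

By convexity and coercivity, $F(A)\ge2c_0\operatorname{tr}A-K$ for some $c_0>0$. Replace $G$ by $(1-\gamma)G+\gamma c_0I$ with $\gamma>0$ small. Then (15) still holds, $G\succ0$, and $\Psi$ is coercive on $\mathcal D\cap S_+^T$. Let $D$ attain the infimum in (15).

*Step 2: the data.* Let $\Pi$ project onto the first $T-1$ coordinates of $\mathbb R^d$. Choose $\bar U=\Pi\bar U$ with $\bar U^\top\bar U=G_-$, and set

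$$Y=\bar U(I+D_-),\qquad V(W_-)=|\Pi W_--Y|^2.$$

For the fixed structure $D$, the optimal predictors are $U_DD$, where $U_D=(P_{D_{11}}\xi,\ \bar U)$.

By the Marchenko–Pastur law, $|P_{D_{11}}\xi|^2$ converges to a positive multiple of $\sigma^2$. Choose $\sigma$ so that the limit is $G_{11}$. Rotation invariance and equicontinuity in $b$ give

$$\Pi P_b\xi\to0,\qquad\Pi P_b^2\xi\to0,\qquad\text{uniformly for bounded }b.\tag{16}$$

In particular $G_d:=U_D^\top U_D\to G$.

*Step 3: the learned structure couples the target.* We have $F(\hat A)\le\ell(0)+V(0)+\min F\le K$, so $\hat A$ lies in a fixed compact set. Write its first column as $(b,h)$. We claim that $|h|\ge1/K$.

This is immediate if $\operatorname{dom}F$ misses $\mathcal D$. Otherwise we use

$$0\le J(A)-J(D)+\langle G_d,A-D\rangle\le K|A-D|^2.$$

The lower bound follows from (1) with $U=U_D$ and convexity of the loss. The upper bound follows by taking $W=U_DA$, since the loss is quadratic with bounded Hessian.

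Comparing $\hat A$ with $D+\gamma(A_0-D)$, for $\gamma\in(0,1)$, gives

$$\Psi(\hat A)-\Psi(D)\le\gamma\big(\Psi(A_0)-\Psi(D)\big)+K\gamma^2+o(1).$$

For small fixed $\gamma$, the right side is below a negative constant. Thus $\hat A$ lies in a fixed compact set disjoint from $\mathcal D$, which proves the claim.

*Step 4: the coupling hurts.* Apply Lemma 3.5 with $F$ replaced by the indicator of $\{\hat A\}$. It gives $\hat W=U\hat A$ with $U_-=Y-\Pi\hat W_-$. Put $p=U_-h$. Then $p=\Pi p$, and $|p|\le K$ because $|U_-|^2=V(\hat W_-)\le K$.

Solving the relations $\hat w=bu+p$, $u=\xi-H\hat w$ and $\hat W_-=uh^\top+U_-\hat A_-$, we find

$$\hat w=r_b+P_bp,\qquad u=P_b(\xi-Hp),\qquad U_-=(Y-\Pi uh^\top)(I+\hat A_-)^{-1}.$$

By (16), $|\Pi u|\le K|p|+o(1)$. Multiplying the last relation by $h$ therefore gives

$$|Y(I+\hat A_-)^{-1}h|\le K|p|+o(1).$$

Since $Y$ has full column rank and $|h|\ge1/K$, we obtain $|p|\ge1/K$. Using (16) once more,

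$$\langle\xi,\hat w-r_b\rangle=\langle\Pi P_b\xi,p\rangle=o(1),\qquad|\hat w|^2-|r_b|^2=|P_bp|^2+2b\langle\Pi P_b^2\xi,p\rangle\ge c.\qquad\square$$

### Tuning the Weight of the Target

*Proof (Corollary 3.4).* Constants are again independent of $d$, and estimates hold with probability tending to one. The weight $\omega$ replaces $(H,\xi)$ by $(\omega H,\omega\xi)$, and $r_\beta$ by $r_{\omega\beta}$. Since $F(\hat A)\le\omega\ell(0)+K$, Theorem 3.2 applies with $\Lambda=d$ and with uniform constants on any interval $[\omega_0,\omega_1]\subset(0,\infty)$.

Let $\hat w$ and $\hat w'$ be solutions for weights $\omega$ and $\omega'$. Strong convexity of $\ell$ in $Xw$ gives

$$(\omega+\omega')\,|X(\hat w-\hat w')|^2/n\le(\omega-\omega')\big(\ell(\hat w')-\ell(\hat w)\big).$$

So $g(\omega)=\langle\xi,\hat w\rangle=\langle\varepsilon,X\hat w\rangle/n$ is well defined, and $|g(\omega)-g(\omega')|\le K|\omega-\omega'|^{1/2}$ on the interval. We now choose its endpoints.

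For $\omega\le1$, the bound on $\hat A_{11}$ does not depend on $\omega$. If $\omega_0$ is small, the matching ridge parameter, which is at most $\omega_0(\hat A_{11}+1)$, is below $b/2$. By (2), $g(\omega_0)<\langle\xi,r_b\rangle$.

For the other endpoint, let $\bar y$ be the projection of $y$ onto $\operatorname{Ran}X$. By (2), for some $c>0$,

$$\langle\varepsilon,\bar y\rangle/n=\langle\xi,w^*\rangle+\langle\xi,H^\dagger\xi\rangle\ge2b\langle\xi,P_{2b}\xi\rangle-o(1)\ge\langle\xi,r_b\rangle+c .$$

Fix $A\in\operatorname{dom}F$ with $A_{11}>0$. Testing the objective at $W=r_\beta e_1^\top A/A_{11}$ gives, for any $\beta>0$,

$$|X\hat w-\bar y|^2/n=\ell(\hat w)-\min\ell\le\ell(r_\beta)-\min\ell+K(1+|r_\beta|^2)/\omega .$$

By the Marchenko–Pastur law, $\ell(r_\beta)-\min\ell$ is arbitrarily small for a large constant $\beta$. Choosing first $\beta$ and then $\omega_1$ large, we get $g(\omega_1)>\langle\xi,r_b\rangle$.

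Take a grid of $O(d)$ points in $[\omega_0,\omega_1]$, with mesh at most $1/d$ and containing the endpoints. Some grid point satisfies $|g(\omega)-\langle\xi,r_b\rangle|\le K/\sqrt d$. Apply Theorem 3.2 at every grid point with $t=2\log d$. At the selected point, (2) shows that the matching ridge parameter is $b+O(\sqrt{\log d/d})$. Since $r_\beta$ is Lipschitz in $\beta$ on bounded intervals, (3) gives the claim. $\square$
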